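\documentclass[journal]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the convergence rates for generalized
entropy of normalized sums of IID random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the normalized sum of $n$ independent copies of a random
variable with mean zero, variance one and finite moments of all
orders, whose characteristic function has an integrable power. Cui,
Sun and Ding showed that the R\'enyi and Tsallis entropies of $S_n$ of
order $\alpha>0$ tend to those of the Gaussian limit, with error
$O(n^{-1/2})$ for $\alpha>1$ and $O(n^{-\alpha/2+\gamma})$ for
$\alpha\le1$ and $0<\gamma<\alpha/2$. We give a short self-contained
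proof. One elementary inequality handles all orders, including the
Shannon order $\alpha=1$, and no Edgeworth expansion is used. As a
separate complement, we combine this inequality with the classical
Edgeworth expansion to obtain the rate $O(1/n)$ for every $\alpha>0$
under the same hypotheses.
\end{abstract}

\begin{IEEEkeywords}
Central limit theorem, rate of convergence, R\'enyi entropy, Shannon
entropy, Tsallis entropy.
\end{IEEEkeywords}

{\bf MSC Classification:} Primary 94A17, Secondary 60F05.

\section{Introduction}

\IEEEPARstart{F}{or} a random variable $Y$ with density $p$, Shannon's
entropy \cite{SH} is the quantity
\[
H(Y)=-\int p\log p .
\]
Logarithms are natural, and integrals are over $\R$ unless a domain is
shown. Let $X_1,X_2,\ldots$ be independent copies of a real random
variable $X$ with $\E X=0$ and $\E X^2=1$, and put
\[
S_n=\frac{X_1+\cdots+X_n}{\sqrt n}.
\]
We write $G$ for a standard Gaussian variable and $g$ for its density.

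The study of $H(S_n)$ began with Linnik \cite{LI}. Barron \cite{BA}
showed that $H(S_n)\to H(G)$ as soon as one term of the sequence is
finite. The rate $O(1/n)$ was found by Artstein et al.\ \cite{ABBN}
and by Johnson and Barron \cite{JB} under Poincar\'e-type conditions.
Bobkov, Chistyakov and G\"otze \cite{BCG} obtained it by adding to
Barron's hypothesis only a finite fourth moment.

For $\alpha>0$, $\alpha\ne1$, the R\'enyi entropy \cite{RE} and the
Tsallis entropy \cite{HC,TS} of order $\alpha$ are
\[
R_\alpha(Y)=\frac{\log\int p^\alpha}{1-\alpha},\qquad
T_\alpha(Y)=\frac{1-\int p^\alpha}{\alpha-1},
\]
and one sets $R_1=T_1=H$. Cui and Ding \cite{CD} studied the
convergence of $R_\alpha(S_n)$ for $\alpha>1$. In that range, Bobkov
and Marsiglietti \cite{BM} showed that condition 2) below is necessary
and sufficient for convergence to $R_\alpha(G)$, and that the rate is
$O(1/n)$ if also $\E X^4<\infty$. For $\alpha<1$, Li, Marsiglietti and
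Melbourne \cite{LMM} proved convergence for log-concave summands and
for compactly supported, spherically symmetric, unimodal ones.

Our subject is the following theorem of Cui, Sun and Ding \cite{CSD},
which covers all positive orders.\footnote{The Tsallis estimate in the
statement of \cite{CSD} is printed with $R_\alpha(G)$ in place of
$T_\alpha(G)$. The proof there shows that $T_\alpha(G)$ is meant.}

\medskip
\textbf{Main Theorem} {\it Let $X$ have mean zero, variance one and
characteristic function $\varphi$. Assume that
\begin{enumerate}
\item $\E|X|^k<\infty$ for every positive integer $k$;
\item $\int|\varphi|^\nu<\infty$ for some $\nu\ge1$.
\end{enumerate}
Then $R_\alpha(S_n)\to R_\alpha(G)$ and $T_\alpha(S_n)\to T_\alpha(G)$
for every $\alpha>0$. More precisely,
\begin{multline*}
|R_\alpha(S_n)-R_\alpha(G)|+|T_\alpha(S_n)-T_\alpha(G)|\\
=\begin{cases}
O(n^{-1/2}), & \alpha>1,\\
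O(n^{-\alpha/2+\gamma}), & 0<\alpha\le1,\ 0<\gamma<\alpha/2.
\end{cases}
\end{multline*}}

The entropies of $S_n$ are finite for all large $n$, as the proof will
show. The implied constants may depend on $\alpha$, $\gamma$ and the
law of $X$.

The proof in \cite{CSD} quotes Feller's expansion of densities and a
moment inequality for sums, and treats $\alpha>1$, $\alpha<1$ and
$\alpha=1$ separately. The last case takes most of the work. There,
convergence comes from a uniform comparison of $T_\alpha$ with $H$
near $\alpha=1$, and the rate comes from a decomposition into three
integrals and a further logarithmic inequality. The later proofs for
$\alpha=1$ in \cite{BCG} and for $\alpha>1$ in \cite{BM} give finer
results, but rest on Edgeworth expansions with non-uniform remainders.

Here the three cases are replaced by the single estimate of
Lemma~\ref{lem:key}. Its two inputs, a uniform bound on the difference
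of the densities and a bound on the moments, are proved directly. Only
calculus and the basic properties of characteristic functions are
assumed.

Several ingredients are borrowed. From \cite{CSD} we keep the idea of
bounding the error by a power of the uniform distance times the
integral of a small power of the densities, and of controlling this
integral by moments. Continuity bounds for entropies based on the
H\"older continuity of $t^\alpha$ and $t\log t$ appear in the work of
Becker, Datta and Jabbour \cite{BDJ}. For the Shannon entropy of
bounded densities with a bounded moment, see also Ghourchian, Gohari
and Amini \cite{GGA}. Lemmas~\ref{lem:local} and~\ref{lem:moments} are
classical, as are the Fourier and cumulant arguments used to prove
them; see \cite[Chs.~XV--XVI]{FE} and \cite{PE}.

\section{Convergence of R\'enyi and Tsallis entropies}

We first give a convergence theorem in which independence plays no
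part.

\medskip
\begin{theorem}\label{thm:cont}
{\it Let $0<\theta\le1$ and $\alpha>\theta$. Let $Y_n$ and $Y$ have
densities $p_n$ and $p$, and assume that
\begin{enumerate}
\item $p$ is bounded and $\delta_n:=\|p_n-p\|_\infty\to0$;
\item $\E Y^{2k}+\sup_n\E Y_n^{2k}<\infty$ for every positive
integer $k$.
\end{enumerate}
Then both entropies of order $\alpha$ are finite for $Y$, and for
$Y_n$ when $n$ is large, and
\[
|R_\alpha(Y_n)-R_\alpha(Y)|+|T_\alpha(Y_n)-T_\alpha(Y)|
=O(\delta_n^{\theta}).
\]}
\end{theorem}

\textbf{Remark 1:} For given $\alpha$ and $\theta$, the proof uses the
moment condition only for one integer $k>1/(\alpha-\theta)$.

\medskip
Fix $\alpha>0$, and define
\[
\psi(t)=\begin{cases}t^\alpha,&\alpha\ne1,\\ t\log t,&\alpha=1,
\end{cases}
\qquad I(p)=\int\psi(p(x))\,dx,
\]
with $\psi(0)=0$. Both entropies of order $\alpha$ are functions of
$I(p)$.

\medskip
\begin{lemma}\label{lem:key}
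{\it Let $0<\theta\le1$ and $M>0$, and let $m$ be a positive integer
with $\theta+1/m<\alpha$. There is a constant $C=C(\alpha,\theta,m,M)$
such that, for all measurable $p,q:\R\to[0,M]$ with
$A:=\int(1+x^2)^m(p+q)\,dx<\infty$,
\[
\int|\psi(p)-\psi(q)|\le C(\pi+A)\,\|p-q\|_\infty^\theta .
\]}
\end{lemma}

\begin{IEEEproof}
Put $\varepsilon=\alpha-\theta-1/m>0$. The function
$t^{1-\theta-1/m}\psi'(t)$ is either $\alpha t^\varepsilon$ or
$t^\varepsilon(1+\log t)$, so its absolute value is at most some $K$
on $(0,M]$. Let $0\le v\le u\le M$. Since $\theta\le1$, we have
$t^{\theta-1}\le(t-v)^{\theta-1}$ for $t>v$, and therefore
\begin{align}
|\psi(u)-\psi(v)|
&\le Ku^{1/m}\int_v^u(t-v)^{\theta-1}\,dt\notag\\
&=\frac K\theta\,u^{1/m}(u-v)^\theta.\label{eq:holder}
\end{align}
Moreover, for every $w\ge1$,
\begin{equation}\label{eq:split}
u^{1/m}\le w^{-1}+w^mu .
\end{equation}
Indeed, if $u^{1/m}>w^{-1}$, then
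$u^{1/m}\le u^{1/m}(wu^{1/m})^{m-1}=w^{m-1}u$. Now take for $u$ and
$v$ the larger and the smaller of $p(x)$ and $q(x)$, and take
$w=1+x^2$. Inserting (\ref{eq:split}) in (\ref{eq:holder}) and
integrating in $x$ gives the claim with $C=K/\theta$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:cont}]
Choose an integer $m>1/(\alpha-\theta)$. For large $n$, the densities
$p_n$ and $p$ are bounded by $M=\|p\|_\infty+1$, and their integrals
against $(1+x^2)^m$ are bounded in $n$. Lemma~\ref{lem:key} with $q=0$
shows that $I(p_n)$ and $I(p)$ are finite. Applied to the pair
$p_n,p$, it gives
\[
I(p_n)-I(p)=O(\delta_n^\theta).
\]
Each entropy is one of the functions $-I$, $(1-I)/(\alpha-1)$ and
$(\log I)/(1-\alpha)$. The last occurs only for $\alpha\ne1$, when
$I(p)>0$. In every case the function is differentiable at $I(p)$, so
the same estimate holds for the entropies.
\end{IEEEproof}

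\section{Proof of Main Theorem}

Throughout this section $X$ satisfies the hypotheses of the Main
Theorem. We check the two conditions of Theorem~\ref{thm:cont}.

\medskip
\begin{lemma}\label{lem:local}
{\it For $n\ge\nu$, the sum $S_n$ has a bounded continuous density
$f_n$, and $\|f_n-g\|_\infty=O(n^{-1/2})$.}
\end{lemma}

\begin{IEEEproof}
Let $N=\lceil\nu\rceil$ and $\chi(t)=e^{-t^2/2}$. For $n\ge N$, the
characteristic function $\varphi(t/\sqrt n)^n$ of $S_n$ is integrable.
Fourier inversion gives the density $f_n$ and, after a change of
variable, the bound
\begin{equation}\label{eq:inversion}
2\pi\|f_n-g\|_\infty\le\sqrt n\int|\varphi^n-\chi^n| .
\end{equation}
Put $\rho=\max(|\varphi|,\chi)$. Near zero, both $\varphi$ and $\chi$
are $1-t^2/2+O(|t|^3)$. Hence there are $\eta,c>0$ such that
\[
|\varphi(t)-\chi(t)|\le c|t|^3,\quad \rho(t)\le e^{-t^2/4}
\quad\text{for }|t|\le\eta .
\]
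Since $\varphi^N$ is the characteristic function of a density,
$|\varphi(t)|<1$ for $t\ne0$, and $\varphi(t)\to0$ as $|t|\to\infty$.
By continuity, $\lambda:=\sup_{|t|\ge\eta}\rho(t)<1$.

We bound $|\varphi^n-\chi^n|$ by $n|\varphi-\chi|\rho^{n-1}$ on
$[-\eta,\eta]$, and by $2\lambda^{n-N}\rho^N$ elsewhere. As $\rho^N$
is integrable,
\begin{align*}
\int|\varphi^n-\chi^n|
&\le cn\int|t|^3e^{-(n-1)t^2/4}\,dt+O(\lambda^n)\\
&=\frac{16cn}{(n-1)^2}+O(\lambda^n)=O(1/n).
\end{align*}
The lemma follows from (\ref{eq:inversion}).
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:moments}
{\it For every positive integer $k$, $\sup_n\E S_n^{2k}<\infty$.}
\end{lemma}

\begin{IEEEproof}
The function $L=\log\varphi$ is smooth near zero, with $L(0)=L'(0)=0$,
and there the characteristic function of $S_n$ is
$\exp(nL(t/\sqrt n))$. The $j$th derivative of the exponent at zero is
$n^{1-j/2}L^{(j)}(0)$. This vanishes for $j\le1$ and is bounded in $n$
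for $j\ge2$. By the chain rule, the derivative of order $2k$ of the
exponential at zero, which equals $(-1)^k\E S_n^{2k}$, is a fixed
polynomial in finitely many of these numbers. It is therefore bounded
in $n$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Main Theorem]
By Lemmas~\ref{lem:local} and~\ref{lem:moments},
Theorem~\ref{thm:cont} applies to $Y_n=S_n$ $(n\ge\nu)$ and $Y=G$, with
$\delta_n=O(n^{-1/2})$. Both entropy differences are thus
$O(n^{-\theta/2})$ whenever $0<\theta\le1$ and $\theta<\alpha$. Take
$\theta=1$ if $\alpha>1$, and $\theta=\alpha-2\gamma$ if $\alpha\le1$.
\end{IEEEproof}

\section{Conclusion and discussion}

The proof of the Main Theorem is now complete. It avoids the
singularity at $\alpha=1$ because it never varies the order. The
Shannon case differs from the others only by a logarithm in $\psi'$,
which the factor $t^\varepsilon$ in the proof of Lemma~\ref{lem:key}
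absorbs. The two ranges in the theorem come from the two constraints
$\theta\le1$ and $\theta<\alpha$.

The rates of the Main Theorem are described as sharp in \cite{CSD},
although this is not part of the theorem's statement. In fact they can
be improved at every order.

\medskip
\begin{proposition}\label{prop:rate}
{\it Under the hypotheses of the Main Theorem, for every $\alpha>0$,
\[
|R_\alpha(S_n)-R_\alpha(G)|+|T_\alpha(S_n)-T_\alpha(G)|=O(1/n).
\]}
\end{proposition}

For $\alpha=1$ and $\alpha>1$ this is known, under weaker moment
assumptions, from \cite{BCG} and \cite{BM} respectively. We do not
know a reference for $\alpha<1$. The Appendix deduces all cases from
Lemma~\ref{lem:key} and the Edgeworth expansion. Unlike the proof
above, that argument relies on a quoted theorem, and nothing in
Sections~II and~III depends on it.

\section{Appendix}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rate}]
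We use the Edgeworth expansion for densities
\cite[Ch.~XVI, \S2, Theorem~2]{FE} in the following form. Under the
hypotheses of the Main Theorem, there are real polynomials
$P_1,P_2,\ldots$, independent of $n$, with
$P_1(x)=(x^3-3x)\,\E X^3/6$, such that for each fixed $r\ge1$
\[
\|f_n-g(1+Q_n)\|_\infty=o(n^{-r/2}),\quad
Q_n=\sum_{j=1}^r\frac{P_j}{n^{j/2}} .
\]
As in \cite{BCG,BM}, we truncate the expansion, apply Taylor's formula,
and remove the leading term by parity.

Let $\theta=\min(\alpha,1)/2$ and fix an integer $r\ge2/\theta$. Put
$B_n=[-\log n,\log n]$ and
\[
h_n=g\,(1+Q_n\mathbf 1_{B_n}).
\]
Since $\sup_{B_n}|Q_n|\to0$, we have $g/2\le h_n\le2g$ for large $n$.
Outside $B_n$, the function $g|Q_n|$ is uniformly
$O(e^{-(\log n)^2/4})$. Hence $\|f_n-h_n\|_\infty=O(n^{-r/2})$, and
Lemmas~\ref{lem:key}--\ref{lem:moments} give
\[
I(f_n)-I(h_n)=O(n^{-r\theta/2})=O(1/n).
\]
Next, $\psi''(t)$ is a constant multiple of $t^{\alpha-2}$. Taylor's
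formula on $[g(x)/2,2g(x)]$ therefore yields
\[
I(h_n)-I(g)=\int_{B_n}g\psi'(g)\,Q_n
+O\Big(\int g^\alpha Q_n^2\Big).
\]
The remainder is $O(1/n)$. The function $g\psi'(g)$ is
$\alpha g^\alpha$ or $g(1+\log g)$, so it is even and is integrable
against every polynomial. Since $P_1$ is odd and $B_n$ is symmetric,
the term $j=1$ of $Q_n$ contributes nothing to the first integral, and
the other terms contribute $O(1/n)$. Thus $I(f_n)-I(g)=O(1/n)$. We pass
to the entropies as in the proof of Theorem~\ref{thm:cont}.
\end{IEEEproof}

\end{document}
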